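# Exact Asymptotics of the Early-Stopped Proximal Point Method for Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact proximal point method for optimal transport (IPOT) performs $L$ warm-started Sinkhorn sweeps per proximal step, usually with $L=1$. Its authors suggested that stopping after $t$ steps with proximal parameter $\beta$ approximates the entropic plan with $\epsilon=\beta/t$. We determine the error of this approximation for smooth positive densities on the torus, in every dimension. It is governed by $a=\beta L\lambda$, where $\lambda$ is the spectral gap of the linearized Monge–Ampère operator. We prove that (a) IPOT follows the entropic path for every pair of densities when $\beta$ is large, and locally for every $\beta$; (b) its deviation from the path is then an explicit lag plus an oscillation with phase $2\sqrt{at}$; and (c) its marginal error is of order $t^{-\min\{3,\,3/4+a/2\}}$, and this exponent is sharp. For $a<1/2$ the oscillation is larger than the entropic bias. For $a>9/2$, one sweep per step computes the regularization path to third order in $\epsilon$.

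## 1 INTRODUCTION

Optimal transport between probability measures $\mu$ and $\nu$ is often computed through the regularized problem
$$
\min_{\Gamma}\ \int c\,d\Gamma+\epsilon\,\mathrm{KL}(\Gamma\,|\,\mu\otimes\nu), \tag{1}
$$
where $\Gamma$ ranges over couplings. The Sinkhorn algorithm solves (1) by alternating rescalings (Cuturi, 2013), but it slows down as $\epsilon\to0$. For smooth densities on the torus, Berman (2020) showed that it approximates a parabolic Monge–Ampère equation. He also showed that $O(\epsilon^{-1}\log\epsilon^{-1})$ sweeps give the Kantorovich potential with error $O(\epsilon\log\epsilon^{-1})$.

Xie, Wang, Wang and Zha (2018) introduced IPOT to solve the unregularized problem. Their appendix also proposes a second use: they argue heuristically that the $t$-th iterate is close to the solution of (1) with $\epsilon=\beta/t$. If so, one run would supply every level of regularization. This is exact when each proximal problem is solved exactly. With a fixed number of sweeps it is doubtful, because the target changes at every step while each sweep becomes less effective.

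Later work has concentrated on whether the iterates reach an unregularized solution. Yang and Toh (2021) give checkable stopping rules for the inner loop. Kemertas et al. (2023) point out that the warm start of IPOT extrapolates the dual variables. Chin and Schiffer (2026) identify the case $L=1$ with the Bregman Douglas–Rachford method of Ma, Xiao and Zhao (2025), and with annealed Sinkhorn with momentum. Counterexamples and convergence theorems for matrices appear in arXiv:2612.15340. Without the extrapolation, the schedule $\epsilon=\beta/t$ solves a relaxed transport problem instead (Chizat, 2024). Lipinski and Buze (2026) analyze annealing that preserves the potentials, and note that the momentum term prevents a direct application of their results to IPOT.

How far is the $t$-th iterate from the entropic solution that it is supposed to imitate? In particular, is the difference smaller than the effect of the regularization itself?

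In this paper we answer these questions for smooth densities, which describe the algorithm in the limit of fine discretization. We find the leading terms of the difference and prove that they are in general nonzero. The answer to the second question changes at $\beta L\lambda=1/2$, and the rate saturates at $\beta L\lambda=9/2$. To our knowledge, even convergence of IPOT with fixed $L$ was not known in this setting.

## 2 PRELIMINARIES

We first fix the setting and write IPOT in terms of potentials.

### 2.1 Optimal Transport on the Torus

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $c(x,y)=\frac12\operatorname{dist}(x,y)^2$. Let $\mu,\nu$ be positive $C^\infty$ probability densities.

We use the following regularity theorem (Cordero-Erausquin, 1999, building on Caffarelli's theory). There is a smooth $\Phi:\mathbb R^d\to\mathbb R$ with positive definite Hessian such that $\psi_0(y)=\frac12|y|^2-\Phi(y)$ is periodic and $\nabla\Phi$ induces a diffeomorphism of $\mathbb T$ pushing $\nu$ to $\mu$. The function $\psi_0$ is the Kantorovich potential, and $T=(\nabla\Phi)^{-1}$ is the optimal map from $\mu$ to $\nu$. By the implicit function theorem in Hölder spaces, $\psi_0$ depends continuously on $(\mu,\nu)$ in $C^\infty$.

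Potentials are considered modulo constants. Define
$$
\Sigma=(\nabla^2\Phi)^{-1},\qquad Ag=-\nu^{-1}\operatorname{div}(\nu\Sigma\nabla g).
$$
Let $0<\lambda=\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $A$, with eigenfunctions $\varphi_i$ orthonormal in $L^2(\nu)$. The norm given by
$$
\|g\|_j^2=\sum_i\lambda_i^{\,j}|\langle g,\varphi_i\rangle|^2
$$
is equivalent to the Sobolev norm of $H^j$ modulo constants. We fix an integer $m>d/2+4$.

Write $k=1/\epsilon$. One Sinkhorn sweep is the map $S_k$ defined by
$$
U_k(v)(x)=-\log\int e^{v(y)-kc(x,y)}d\nu(y),\qquad
S_k(v)(y)=-\log\int e^{U_k(v)(x)-kc(x,y)}d\mu(x).
$$
By Birkhoff's theorem (1957), $S_k$ is a strict contraction for the oscillation norm on $C(\mathbb T)/\mathbb R$. Its fixed point $V_k$ gives the solution $\pi_k=e^{U_k(V_k)\oplus V_k-kc}\mu\otimes\nu$ of (1). Since $e^{-kc}$ is a Lipschitz convolution kernel, $(k,v)\mapsto S_k(v)$ is continuous from $[0,\infty)\times C^j$ to $C^{j+1}$.

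### 2.2 The Inexact Proximal Point Method

An IPOT step multiplies the current plan by $e^{-c/\beta}$ and performs $L$ sweeps, starting from the column scaling of the previous step. Put
$$
h=1/\beta,\qquad k_t=ht,\qquad \epsilon_t=\beta/t.
$$
The plan after $t$ steps has the form $\Gamma_t=e^{u_t\oplus v_t-k_tc}\mu\otimes\nu$, and its latest column scaling is $e^{v_t-v_{t-1}}$. Hence
$$
v_t=S_{k_t}^{L}(2v_{t-1}-v_{t-2}),\qquad v_{-1}=v_0. \tag{2}
$$
The second marginal of $\Gamma_t$ is $\nu$. We denote its first marginal by $\mu_t$.

The original algorithm starts from the all-ones matrix. Thus $e^{-v_0}$ is proportional to the weights of the support points of $\nu$. Equally weighted samples correspond to $v_0=0$, and a uniform grid to $v_0=-\log\nu$. We allow any $v_0\in H^m$.

## 3 IPOT AS A DAMPED WAVE AROUND THE ENTROPIC PATH

Lemma A.3 shows that there are smooth functions $\psi_1,\psi_2$ with
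$$
V_k=k\psi_0+\psi_1+k^{-1}\psi_2+O(k^{-2}). \tag{3}
$$
The next two paragraphs explain the result informally.

Linear extrapolation reproduces the first two terms of (3) exactly. The third term causes an error of order $t^{-3}$ per step. A sweep removes a fraction of order $1/t$ of a smooth error, so we expect a lag of order $t^{-2}$.

There is also a free motion. A sweep acts on errors approximately as $e^{-\epsilon A}$. The coefficient of $\varphi_1$ therefore approximately satisfies
$$
x_t=e^{-a/t}(2x_{t-1}-x_{t-2}),\qquad a=\beta L\lambda .
$$
This resembles $x''+(a/t)x'+(a/t)x=0$, whose solutions oscillate with phase $2\sqrt{at}$ and amplitude $t^{1/4-a/2}$. In the time $\tau=2\sqrt t$, the normalized error $x/t$ has friction $(3+2a)/\tau$. The term $3/\tau$ is the one that Su, Boyd and Candès (2016) found for Nesterov's method.

The amplitude can grow, so linearization needs justification. We will show that the quadratic terms of the two half-sweeps cancel at leading order. This controls errors up to size $t^{1/4}$, which is enough for every $a>0$.

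**Definition 3.1.** A sequence satisfying (2) for all large $t$ *locks on* if $\|v_t-V_{k_t}\|_m=O(t^\alpha)$ for some $\alpha<1/4$.

## 4 THEORETICAL ANALYSIS

Fix $L\ge1$, and put
$$
a=\beta L\lambda,\qquad \gamma=\tfrac14-\tfrac a2,\qquad \kappa=\max\{\gamma,-2\}.
$$
First, we give conditions under which IPOT locks on.

**Theorem 4.1.**

1. *For every $(\mu,\nu,v_0)$ there is $\beta_0$ such that IPOT locks on for all $\beta\ge\beta_0$.*
2. *For every $\beta>0$, the set of $(\mu,\nu,v_0)$ for which IPOT locks on is open in $C^\infty\times C^\infty\times H^m$. It contains $(1,1,0)$.*
3. *For every $\beta>0$, every $(\mu,\nu)$ and all large $t_0$, there is a neighborhood $\mathcal N$ of $(V_{k_{t_0}},V_{k_{t_0-1}})$ in $H^m\times H^m$ such that (2) locks on whenever $(v_{t_0},v_{t_0-1})\in\mathcal N$.*

By part 3, finitely many extra sweeps at two consecutive steps suffice for any densities and any $\beta$.

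Our main theorem describes every run that locks on.

**Theorem 4.2.** *Suppose that $(v_t)$ locks on. There are $\delta>0$ and $f_1,f_2\in\ker(A-\lambda)$ such that*
$$
v_t-V_{k_t}=g_t+O(t^{\kappa-\delta})\quad\text{in }H^m,
$$
*where*
$$
g_t=-\frac{2}{Lt^2}A^{-1}\psi_2+t^{\frac14-\frac a2}\Big(f_1\cos(2\sqrt{at})+f_2\sin(2\sqrt{at})\Big). \tag{4}
$$
*When $a>9/2$, we may take $f_1=f_2=0$.*

The expansion also determines the errors of the plan.

**Corollary 4.3.** *Under the same assumption, for some $\delta>0$,*
$$
\|\mu_t-\mu\|_{L^1}=\epsilon_t\int|Ag_t|\,d\nu+O(t^{\kappa-1-\delta}),
$$
$$
\|\Gamma_t-\pi_{k_t}\|_{L^1}=\sqrt{\frac{2\epsilon_t}{\pi}}\int|\Sigma^{1/2}\nabla g_t|\,d\nu+O(t^{\kappa-1/2-\delta}).
$$
*These errors are $O(t^{-\min\{3,\,3/4+a/2\}})$ and $O(t^{-\min\{5/2,\,1/4+a/2\}})$, respectively.*

Finally, both terms in (4) do occur.

**Theorem 4.4.**

1. *If $a\le9/2$, the set $\mathcal N$ in Theorem 4.1 can be chosen so that $(f_1,f_2)\ne0$ on an open dense subset of it.*
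2. *For every $\beta$ there are a neighborhood $\mathcal U$ of the uniform pair and a ball $\mathcal B$ about $0$ in $H^m$ with the following property. If $(\mu,\nu)\in\mathcal U$ and $a\le9/2$, then unmodified IPOT locks on for all $v_0\in\mathcal B$, and $(f_1,f_2)\ne0$ on an open dense subset of $\mathcal B$.*
3. *The pairs for which $\psi_2$ is nonconstant form an open set containing every nonuniform pair with $\mu=\nu$.*

Every angle is a limit point of $2\sqrt{at}$ modulo $2\pi$. So whenever the leading term of (4) is present, the rates in Corollary 4.3 are attained along a subsequence. All proofs are in the appendix.

## 5 EFFECT OF THE PARAMETERS

### 5.1 Regularization by Early Stopping

By (3), regularization moves the normalized potential $\epsilon V_{1/\epsilon}$ away from $\psi_0$ by $O(\epsilon)$. The table compares this bias with the error of IPOT, for runs that lock on with a nonzero leading term. Orders refer to the envelope of the oscillation.

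| $a=\beta L\lambda$ | Marginal error | Distance to $\pi_{k_t}$ | Size of $\epsilon_t(v_t-V_{k_t})$ |
|---|---|---|---|
| $a<1/2$ | $t^{-3/4-a/2}$ | $t^{-1/4-a/2}$ | much larger than $\epsilon_t$ |
| $a=1/2$ | $t^{-1}$ | $t^{-1/2}$ | of order $\epsilon_t$ |
| $1/2<a<9/2$ | $t^{-3/4-a/2}$ | $t^{-1/4-a/2}$ | $o(\epsilon_t)$ |
| $a\ge9/2$ | $t^{-3}$ | $t^{-5/2}$ | of order $\epsilon_t^3$ |

Thus the heuristic of Xie et al. holds in total variation for every run that locks on. In general, it gives the correct first-order bias of the potential only when $a>1/2$.

### 5.2 Choice of $\beta$ and $L$

Reaching level $\epsilon$ costs $\beta L/\epsilon$ sweeps, and the exponents depend on $\beta$ and $L$ only through their product. For $a>9/2$, the marginal error is
$$
\frac{2L\,\epsilon^3}{(\beta L)^2}\int\Big|\psi_2-\int\psi_2\,d\nu\Big|\,d\nu+o(\epsilon^3).
$$
At equal cost, the leading constant is smallest for $L=1$. This supports the choice that Xie et al. made from their experiments.

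### 5.3 Discrete Measures

Suppose that weighted point clouds converge weakly to $\mu$ and $\nu$, and that the weights of the second cloud are proportional to $e^{-v_0}$. For each fixed $t$, the discrete potentials converge uniformly to $v_t$. This follows by induction, because the integrands defining a sweep are equicontinuous. The marginal errors converge as well. Consequently, in the cases of Theorem 4.4, no linear convergence bound can hold uniformly over such discretizations.

## 6 CONCLUSION

We determined the leading error of early-stopped IPOT for smooth densities. The iterates lag behind the entropic path and oscillate around it, and $\beta L\lambda$ decides which effect dominates. For large $\beta$, the result holds from the standard initialization for all smooth positive densities. Our value of $\beta_0$ is not explicit, and for smaller $\beta$ we prove locking on only locally. Domains with boundary are not covered.

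---

# Appendix

Throughout, $C$ and $c_1$ denote positive constants that may change from line to line. Each estimate uses finitely many derivatives of the data, together with positive lower bounds for the densities and $\nabla^2\Phi$. The constants are therefore locally uniform in $(\mu,\nu)\in C^\infty\times C^\infty$.

## A The Sinkhorn Map at Small Regularization

### A.1 Laplace Expansion

The use of Laplace's method here follows Berman (2020). Let $\widehat S_k$ be the Sinkhorn map with $e^{-kc}$ replaced by the periodized kernel $\sum_{n\in\mathbb Z^d}e^{-k|x-y+n|^2/2}$. Put $s=\sqrt\epsilon$ and
$$
D(x,y)=\Phi(y)-\Phi(x)-\nabla\Phi(x)\cdot(y-x).
$$
Write the source point as $\nabla\Phi(x)$. Then $\mu$ becomes $\nu$, and $\frac12|\nabla\Phi(x)-y|^2-\psi_0(y)$ equals $D(x,y)$ plus a periodic function of $x$. Hence
$$
\widehat S_k(k\psi_0+f)=k\psi_0-\log\mathcal Q_s\big(1/\mathcal P_se^f\big), \tag{5}
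$$
where
$$
\mathcal P_sg(x)=\int_{\mathbb R^d}e^{-D(x,x+sz)/s^2}(g\nu)(x+sz)\,dz,\qquad
\mathcal Q_sg(x)=\int_{\mathbb R^d}e^{-D(x+sz,x)/s^2}(g\nu)(x+sz)\,dz.
$$
The two phases are
$$
\int_0^1(1-r)\,z\cdot\nabla^2\Phi(x+rsz)z\,dr
\quad\text{and}\quad
\int_0^1r\,z\cdot\nabla^2\Phi(x+rsz)z\,dr.
$$
They are smooth for $s\in[-1,1]$ and at least $c_1|z|^2$. Their derivatives in $(s,x)$ grow polynomially in $z$, and they are invariant under $(s,z)\mapsto(-s,-z)$. For smooth $f$, the last term of (5) is therefore smooth and even in $s$.

Define Markov operators
$$
Pg=\frac{\mathcal P_s(e^fg)}{\mathcal P_se^f},\qquad
Qg=\frac{\mathcal Q_s(g/\mathcal P_se^f)}{\mathcal Q_s(1/\mathcal P_se^f)}.
$$
Then
$$
\widehat S_k(k\psi_0+f+w)-\widehat S_k(k\psi_0+f)=-\log Q(1/Pe^w). \tag{6}
$$
Each of $P,Q$ has the form $g\mapsto\int p_s(x,z)g(x+sz)\,dz$, where
$$
|\partial_s^j\partial_x^\ell p_s(x,z)|\le C_{j,\ell}e^{-c_1|z|^2},\qquad
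p_{-s}(x,-z)=p_s(x,z),\qquad p_0(x,\cdot)=N(0,\Sigma(x)). \tag{7}
$$
These bounds are uniform for $f$ in a bounded subset of $C^\infty$. By Minkowski's inequality, kernels with such bounds give uniformly bounded operators on every $H^j$. Each $s$-derivative of the operator costs one derivative of $g$. Since the operators are even in $s$,
$$
\|(P-I)g\|_{H^j}+\|(Q-I)g\|_{H^j}\le Cs^2\|g\|_{H^{j+2}}. \tag{8}
$$

**Lemma A.1.** *There is a smooth function $b$, independent of $f$, such that in every $C^j$,*
$$
\widehat S_k(k\psi_0+f)=k\psi_0+f+\epsilon(b-Af)+O(\epsilon^2).
$$

*Proof.* Taylor expansion in $s$ gives
$$
\log\mathcal P_se^g=\ell+g+\epsilon\left(\tfrac12\Sigma:\nabla^2g+\tfrac12\nabla g\cdot\Sigma\nabla g+b_P\cdot\nabla g+c_P\right)+O(\epsilon^2).
$$
Here $\ell=\log(\nu\sqrt{\det(2\pi\Sigma)})$, and $b_P,c_P$ do not depend on $g$. The same form holds for $\mathcal Q_s$, with the same $\ell$ and $\Sigma$.

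In (5) the terms quadratic in $\nabla f$ cancel. The coefficient of $\epsilon$ is thus $b-A'f$, where $A'$ is $-\Sigma:\nabla^2$ plus a vector field.

The derivative of (5) in $f$ is $QP=I-\epsilon A'+O(\epsilon^2)$. It is the product of the two conditional expectations of one plan. It is therefore symmetric for the second marginal of that plan, which tends to $\nu$. So $A'$ is symmetric in $L^2(\nu)$. The difference $A'-A$ is a real vector field that is symmetric as an operator, and hence is zero. ∎

### A.2 Linearization for Large Perturbations

Define
$$
\|g\|_{*}=\|g\|_m+k^{3/2}\|g\|_{m-3}.
$$
At step $t$, this norm is taken with $k=k_t$. The following is our main estimate. For complex $w$, the Sinkhorn map is defined by analytic continuation.

**Lemma A.2.** *Let $f$ range over a bounded subset of $C^\infty$, and put $v=k\psi_0+f$. For large $k$, $1\le j\le L$, and real or complex $w$ with $\|w\|_m\le k^{1/4}$,*
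$$
\|S_k^j(v+w)-S_k^j(v)-e^{-j\epsilon A}w\|_*
\le C\big(k^{-1/8}+k^{-1/2}\|w\|_m^2\big)\|w\|_m. \tag{9}
$$
*Moreover, $S_k(v)-\widehat S_k(v)=O(e^{-c_1k})$ in every Sobolev norm.*

*Proof.* Take the representative of $w$ with $\nu$-mean zero, and write $n=\|w\|_{H^m}$. We first treat one sweep, assuming $n\le Bk^{1/4}$ for an arbitrary fixed $B$.

**1. The linear part.** Let
$$
G_\epsilon g(x)=\mathbb E\,g(x+\sqrt\epsilon Z),\qquad Z\sim N(0,2\Sigma(x)).
$$
Replacing the two kernels in $QP$ by their values at $s=0$ and at the point $x$ gives $\|QP-G_\epsilon\|_{H^m\to H^m}\le Cs$, by (7).

The function $G_\epsilon g(x)$ is $(e^{\epsilon\Sigma(\bar x):\nabla^2}g)(x)$ evaluated at $\bar x=x$. In $(\partial_\epsilon+A)G_\epsilon g$, the terms with two derivatives on $g$ cancel. Any remaining derivative on $g$ can be moved onto the Gaussian at a cost $\epsilon^{-1/2}$. Duhamel's formula then gives $\|G_\epsilon-e^{-\epsilon A}\|_{H^m\to H^m}\le Cs$. Thus
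$$
\|(QP-e^{-\epsilon A})w\|_m\le Csn.
$$
Taylor expansion to fourth order in $s$, evenness and Lemma A.1 give
$$
\|(QP-e^{-\epsilon A})w\|_{m-4}\le Cs^4n.
$$
By interpolation, the norm of order $m-3$ is at most $Cs^{13/4}n$. Therefore
$$
\|(QP-e^{-\epsilon A})w\|_*\le Ck^{-1/8}n. \tag{10}
$$

**2. One nonlinear half-sweep.** Put $N_P(w)=\log Pe^w-Pw$. We claim that
$$
\|N_P(w)\|_{H^{m-1}}\le Cs^2n^2,\qquad \|N_P(w)\|_{H^m}\le Csn^2, \tag{11}
$$
$$
\big\|N_P(w)-\tfrac{s^2}{2}\nabla w\cdot\Sigma\nabla w\big\|_{H^{m-3}}\le Cs^4(n^2+n^3). \tag{12}
$$
For $F$ small in $H^m$ and $\tau\in[-1,1]$, set
$$
\xi_\tau(x,z)=\int_0^1z\cdot\nabla F(x+r\tau z)\,dr,\qquad
\mathcal F(\tau,F)=\log\int p_\tau e^{\xi_\tau}dz-\int p_\tau\xi_\tau\,dz.
$$
Then $N_P(w)=\mathcal F(s,sw)$, and $sw$ is small because $sn\le Bk^{-1/4}$. For $i=0,1,2$,
$$
\|\partial_\tau^i\xi_\tau(\cdot,z)\|_{H^{m-1-i}}\le C|z|^{i+1}\|F\|_{H^m}.
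$$
The spaces involved are Banach algebras, and the Gaussian bound in (7) absorbs exponential factors in $|z|$. Hence $\partial_\tau^i\mathcal F$ is a convergent power series in $F$ with values in $H^{m-1-i}$, uniformly in $\tau$. It has no constant or linear term. This proves the first bound in (11).

We have $\mathcal F(0,F)=\frac12\nabla F\cdot\Sigma\nabla F$. The symmetry in (7) gives $\mathcal F(-\tau,-F)=\mathcal F(\tau,F)$. So $\partial_\tau\mathcal F(0,F)$ is odd in $F$, and is therefore $O(\|F\|_{H^m}^3)$. Taylor's formula gives
$$
\|\mathcal F(s,F)-\mathcal F(0,F)\|_{H^{m-3}}\le C\big(s\|F\|_{H^m}^3+s^2\|F\|_{H^m}^2\big),
$$
which is (12).

Finally, write $\xi=w(x+sz)-w(x)$ and $Z=\int p_se^\xi dz$. Since $\int\nabla_xp_s\,dz=0$,
$$
\nabla N_P(w)=\int p_s\Big(\frac{e^\xi}{Z}-1\Big)\nabla_x\xi\,dz+\int\nabla_xp_s\Big(\frac{e^\xi-1}{Z}-\xi\Big)dz.
$$
In $H^{m-1}$ these terms are $O(sn\cdot n)$ and $O(s^2n^2)$. This completes (11). The same bounds hold for $Q$.

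**3. Cancellation between the half-sweeps.** Put $u=\log Pe^w=Pw+N_P(w)$. By (8) and (11),
$$
\|u\|_{H^m}\le Cn,\qquad \|u-w\|_{H^{m-2}}\le Cs^2(n+n^2).
$$
The right side of (6) equals $QPw+N$, where
$$
N=QN_P(w)-N_Q(-u).
$$
By (11), $\|N\|_{H^m}\le Csn^2$. By (8), (11) and (12), in $H^{m-3}$ we have
$$
N=\tfrac{s^2}{2}\big(\nabla w\cdot\Sigma\nabla w-\nabla u\cdot\Sigma\nabla u\big)+O\big(s^4(n^2+n^3)\big)=O\big(s^4(n^2+n^3)\big).
$$
Thus $\|N\|_*\le Cs(n^2+n^3)$. Together with (10), this proves (9) for $\widehat S_k$ and $j=1$.

**4. The original kernel.** Each half-sweep of $\widehat S_k$ is an integral over displacements $q=y-x\in\mathbb R^d$, in the original coordinates. The corresponding half-sweep of $S_k$ restricts $q$ to $[-\frac12,\frac12]^d$. Let $\Phi^*$ be the Legendre transform of $\Phi$. After the Kantorovich potentials are factored out, the phase is
$$
\Phi^*(x)+\Phi(x+q)-x\cdot(x+q).
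$$
It is nonnegative and has exactly one zero in $q$ for each $x$. It also equals $|q|^2/2$ plus a function periodic in $x$ and in $q$.

If $q$ is outside the open cube, some other integer translate of $q$ has no larger norm. So the phase cannot vanish at $q$. By compactness and quadratic growth, it is at least $c_1(1+|q|^2)$ outside the cube. Differentiating at fixed $q$ shows that the omitted integral operators have norm $O(e^{-c_1k})$ on each Sobolev space.

By the preceding steps, $e^{f+w}$, the two integrals in (5) evaluated at $f+w$, and their reciprocals all have $H^m$ norm at most $e^{Ck^{1/4}}$. The omitted terms are therefore relative errors $O(e^{-c_1k})$ in this algebra. Hence
$$
w\mapsto(S_k-\widehat S_k)(v+w)
$$
is holomorphic and $O(e^{-c_1k})$ on the ball of radius $2Bk^{1/4}$. By Cauchy's estimate, its values at $w$ and $0$ differ by $O(e^{-c_1k}n)$. This proves (9) for $j=1$. Since $m$ can be arbitrarily large, it also proves the last assertion.

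**5. Several sweeps.** After one sweep, $S_k(v)-k\psi_0$ is still bounded in $C^\infty$, and the new perturbation has norm at most $Cn$. Also, $e^{-\epsilon A}$ is a contraction for $\|\cdot\|_*$. Induction on $j$ finishes the proof. ∎

### A.3 An Approximate Trajectory

For expansions of entropic potentials at a fixed small regularization, see also Mordant (2024) and arXiv:2612.51171. We need a version that includes the step $h$.

**Lemma A.3.** *There are smooth functions $\psi_1,\psi_2,\psi_3^h,\psi_4^h$, continuous in $h\ge0$, such that*
$$
\Psi^h(k)=k\psi_0+\psi_1+k^{-1}\psi_2+k^{-2}\psi_3^h+k^{-3}\psi_4^h
$$
*satisfies*
$$
\rho^h(k):=S_k^L\big(2\Psi^h(k-h)-\Psi^h(k-2h)\big)-\Psi^h(k)=O(k^{-5}) \tag{13}
$$
*in every Sobolev norm, uniformly for bounded $h$. Moreover,*
$$
\psi_3^h=\psi_3^0-\frac{2h^2}{L}A^{-1}\psi_2,\qquad
\|V_k-\Psi^0(k)\|_m=O(k^{-7/2}). \tag{14}
$$

*Proof.* By Lemma A.2, we may use $\widehat S_k$ in (13). The expression is then smooth and even in $s$, so it has a Taylor expansion in $\epsilon$. We have
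$$
2\Psi^h(k-h)-\Psi^h(k-2h)=\Psi^h(k)-2h^2\epsilon^3\psi_2+O(\epsilon^4).
$$
By Lemma A.1, the coefficient of $\epsilon^j$ in (13), for $1\le j\le4$, is $-LA\psi_j$ plus a smooth function determined by $h$ and the earlier coefficients. Since $A$ is invertible modulo constants, we can make these four coefficients vanish in turn. The parameter $h$ first appears at $j=3$, through $-2h^2\psi_2$. This proves (13) and the first identity in (14).

For the last estimate, put
$$
R(w)=S_k^L(\Psi^0(k)+w)-\Psi^0(k)-e^{-L\epsilon A}w.
$$
We have $(1-e^{-L\epsilon\lambda_i})^{-1}\le1+k/\lambda_i$. So for $\|w\|_m\le1$,
$$
\|(I-e^{-L\epsilon A})^{-1}R(w)\|_m\le C\|R(w)\|_*\le Ck^{-1/8}\|w\|_m+Ck^{-7/2}.
$$
For large $k$, the map on the left sends a closed ball of radius $O(k^{-7/2})$ in $H^m$ into itself. This ball is compact in the uniform topology, which agrees on it with the $L^2$ topology, and the map is continuous for that topology. Schauder's theorem gives a fixed point $w$. Then $\Psi^0(k)+w$ is fixed by $S_k^L$, so it equals $V_k$. ∎

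Since $m$ is arbitrary, the functions $V_k-k\psi_0$, $k\ge1$, are bounded in $C^\infty$.

## B Stability of the Trajectory

### B.1 The Linear Recursion

Put
$$
w_t=v_t-\Psi^h(k_t),\qquad \widetilde w_t=2w_{t-1}-w_{t-2}.
$$
For large $k_t$ and $\|\widetilde w_t\|_m\le k_t^{1/4}$, Appendix A gives
$$
w_t=e^{-L\epsilon_tA}\widetilde w_t+R_t, \tag{15}
$$
$$
\|R_t\|_*\le C\big(k_t^{-1/8}+k_t^{-1/2}\|\widetilde w_t\|_m^2\big)\|\widetilde w_t\|_m+\|\rho^h(k_t)\|_*. \tag{16}
$$
The last term is $O(k_t^{-7/2})$.

For each mode $i$, write $a_i=\beta L\lambda_i$, $\gamma_i=\frac14-\frac{a_i}2$ and $x_t^i=\langle w_t,\varphi_i\rangle$. Define $\theta_t^i\in(0,\pi/2)$ by $\cos^2\theta_t^i=e^{-a_i/t}$, and set
$$
z_t^i=x_t^i+\mathrm i\cot\theta_t^i\,(x_t^i-x_{t-1}^i),\qquad
\|z_t\|_m^2=\sum_i\lambda_i^m|z_t^i|^2.
$$
With constant coefficients, the homogeneous recursion multiplies $z$ by $\cos\theta\,e^{-\mathrm i\theta}$. This is the usual form of Douglas–Rachford for two subspaces (Bauschke et al., 2014).

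We call a mode *high* if $a_i\ge72$, and *low* otherwise. There are finitely many low modes.

**Lemma B.1.** *Suppose that (15) holds at steps $t_0+1,\dots,t$, where $t_0\ge4$ and $k_{t_0}\ge2$.*

1. *With a constant independent of $\beta$,*
$$
\|z_t^{\rm high}\|_m\le(t_0/t)^4\|z_{t_0}\|_m+C\log k_t\max_{t_0<n\le t}(n/t)^3\|R_n\|_*. \tag{17}
$$
2. *For a low mode, put*
$$
\zeta_t^i=t^{-\gamma_i}e^{2\mathrm i\sqrt{a_it}}\Big(z_t^i+\frac{\overline{z_t^i}}{8\mathrm i\sqrt{a_it}}\Big).
$$
*For fixed $\beta$ and large $t$,*
$$
|\zeta_t^i-\zeta_{t-1}^i|\le Ct^{-3/2}|\zeta_{t-1}^i|+Ct^{-1-\gamma_i}\|R_t\|_*. \tag{18}
$$

*Proof.* We omit the superscript $i$ and put $r_t=\langle R_t,\varphi_i\rangle$. Substitution in (15) gives
$$
z_t=\cos\theta_t\,e^{-\mathrm i\theta_t}\big(\operatorname{Re}z_{t-1}+\mathrm i\varrho_t\operatorname{Im}z_{t-1}\big)+(1+\mathrm i\cot\theta_t)r_t, \tag{19}
$$
where $\varrho_t=\cot\theta_t/\cot\theta_{t-1}$. The last term has modulus $|r_t|/\sin\theta_t$.

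**1.** The logarithmic derivative of $(e^u-1)/u$ is at most one. Hence
$$
1\le\varrho_t^2=\frac{e^{a_i/(t-1)}-1}{e^{a_i/t}-1}\le\frac{t}{t-1}\,e^{a_i/(t(t-1))}.
$$
Using $\log\frac t{t-1}\le\frac2t$ and $a_i\ge72$, we obtain
$$
\varrho_t\cos\theta_t\le\Big(\frac t{t-1}\Big)^{1/2}e^{-a_i/(4t)}\le\Big(\frac{t-1}t\Big)^4e^{-a_i/(8t)}.
$$
Put $u=a_i/t\ge\lambda/k_t$. Since $\sin^2\theta_n\le(t/n)\min\{1,u\}$, the forcing at step $n$ contributes to $|z_t|$ at most
$$
(n/t)^3\min\{1,u\}e^{-u(t-n)/8}\frac{|r_n|}{\sin^3\theta_n}
\le C(n/t)^3\,\frac{e^{-\lambda(t-n)/(16k_t)}}{1+t-n}\,\frac{|r_n|}{\sin^3\theta_n}.
$$
We also have $\sin^{-2}\theta_n\le1+k_n/\lambda_i$. So the sequence $r_n/\sin^3\theta_n$, indexed by the modes, has norm of order $m$ at most $C\|R_n\|_*$. Summing over $n$ proves (17).

**2.** Write the homogeneous part of (19) as $J_tz_{t-1}+J_t'\overline{z_{t-1}}$. For a low mode,
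$$
\theta_t=\sqrt{a_i/t}+O(t^{-3/2}),\qquad \varrho_t=1+\tfrac1{2t}+O(t^{-2}).
$$
Therefore
$$
J_t=\exp\Big(\frac{\gamma_i}t-\mathrm i\sqrt{a_i/t}+O(t^{-3/2})\Big),\qquad J_t'=-\frac1{4t}+O(t^{-3/2}).
$$
The choice $\chi_t=1/(8\mathrm i\sqrt{a_it})$ gives $J_t'+\chi_t\overline{J_t}-J_t\chi_{t-1}=O(t^{-3/2})$. Thus
$$
z_t+\chi_t\overline{z_t}=J_t(z_{t-1}+\chi_{t-1}\overline{z_{t-1}})+O(t^{-3/2}|z_{t-1}|)+O(t^{1/2}|r_t|).
$$
Multiply by $t^{-\gamma_i}e^{2\mathrm i\sqrt{a_it}}$ and use $|r_t|\le Ct^{-3/2}\|R_t\|_*$. ∎

### B.2 The Nonlinear Recursion

Define
$$
\mathcal E_t=\|w_t\|_m+\|w_{t-1}\|_m+\sqrt{k_t}\,\|w_t-w_{t-1}\|_{m-1}.
$$
Recall that $\cot^2\theta_t^i=(e^{L\lambda_i/k_t}-1)^{-1}$. Separating the modes with $\lambda_i\le k_t$ from the others gives
$$
\|z_t\|_m\le\mathcal E_t\le C(\|z_t\|_m+\|z_{t-1}\|_m). \tag{20}
$$

**Lemma B.2.** *Let $\alpha\in[-5/2,1/4)$ satisfy $\alpha>\gamma$, and put $\delta(\alpha)=\min\{1/8,\,1/2-2\alpha\}$. There are $K,B,\eta>0$ with the following property. If $k_{t_0}\ge K$ and*
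$$
M:=k_{t_0}^{-\alpha}\mathcal E_{t_0}+\sup_{t>t_0}k_t^3\|\rho^h(k_t)\|_*\le\eta, \tag{21}
$$
*then for all $t>t_0$,*
$$
\|z_t\|_m\le BMk_t^\alpha,\qquad \|R_t\|_*\le CMk_t^{\alpha-\delta(\alpha)}.
$$
*In particular, the run locks on. The constants are locally uniform in the densities for fixed $\beta$. For fixed densities, they are uniform over $\beta L\lambda\ge72$.*

*Proof.* Write $\delta=\delta(\alpha)$ and take $\eta=1/B$, where $B\ge2$ will be chosen below. Suppose that $\|w_n\|_m\le BMk_n^\alpha$ for $t_0-1\le n<t$. This holds initially by (21).

For large $K$, estimate (16) applies. Since $BM\le1$ and $\alpha-\delta\ge-3$, it gives
$$
\|R_n\|_*\le CBMk_n^{\alpha-\delta}\qquad(t_0<n\le t).
$$
By (17), the high modes contribute at most $Mk_t^\alpha+CBMk_t^{\alpha-\delta}\log k_t$.

For a low mode, (18) and the summability of $n^{-3/2}$ give
$$
|z_t^i|\le C(t/t_0)^{\gamma_i}|z_{t_0}^i|+Ct^{\gamma_i}\sum_{n=t_0+1}^tn^{-1-\gamma_i}\|R_n\|_*.
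$$
Since $\gamma_i<\alpha$, this is at most $C(1+BK^{-\delta})Mk_t^\alpha$. Altogether,
$$
\|w_t\|_m\le\|z_t\|_m\le(C_1+C_2BK^{-\delta/2})Mk_t^\alpha,
$$
with $C_1\ge1$ and $C_2$ independent of $B$ and $K$. Choose $B=2C_1$ and then $K$ large. This closes the induction.

If $\beta L\lambda\ge72$, there are no low modes and $h$ is bounded. The constants are then independent of $\beta$. ∎

The second term of $M$ is $O(k_{t_0}^{-1/2})$ by (13). The lemma also holds for complex states: Lemma A.2 allows them, and Lemma B.1 applies separately to their real and imaginary parts.

## C Proofs of the Main Results

### C.1 Theorem 4.2

By (14),
$$
v_t-V_{k_t}=w_t-\frac2{Lt^2}A^{-1}\psi_2+O(t^{-3}). \tag{22}
$$
So $\|w_t\|_m=O(t^{\alpha_0})$ for some $\alpha_0\in[0,1/4)$. Fix $\delta_0=\delta(\alpha_0)$.

**1. Improving the exponent.** Suppose that $\|w_t\|_m=O(t^\alpha)$ with $-5/2\le\alpha\le\alpha_0$. By (16), $\|R_t\|_*=O(t^{\alpha-\delta_0})$. Lemma B.1 now gives two conclusions.

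- For a low mode with $\gamma_i>\alpha-\delta_0$, the sequence $\zeta_t^i$ converges at a polynomial rate to a limit $\zeta_\infty^i$.
- All other modes together contribute $O(t^{\alpha-\delta_0}\log t)$ to $\|z_t\|_m$.

Hence $\|z_t\|_m=O(t^{\max\{\gamma,\,\alpha-\delta_0/2\}})$. Finitely many repetitions yield
$$
\|z_t\|_m=O\big(t^{\max\{\gamma,-5/2\}}\big). \tag{23}
$$
If $\gamma<-2$, the theorem follows from (22) and (23).

**2. Identifying the oscillation.** If $\gamma\ge-2$, apply the two conclusions once more with $\alpha=\gamma$. For some $\delta>0$, the modes with $\lambda_i>\lambda$ contribute $O(t^{\gamma-\delta})$. The modes with $\lambda_i=\lambda$ satisfy
$$
x_t^i=t^\gamma\operatorname{Re}\big(e^{-2\mathrm i\sqrt{at}}\zeta_\infty^i\big)+O(t^{\gamma-\delta}).
$$
This proves (4), with $f_1+\mathrm if_2=\sum_{\lambda_i=\lambda}\zeta_\infty^i\varphi_i$. ∎

### C.2 Theorem 4.1

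**Part 1.** We first follow the path on a bounded interval $k\in[0,K+1]$. On $(C(\mathbb T)/\mathbb R)^2$, consider
$$
\mathcal M_k(v,v')=(S_k^L(2v-v'),\,v).
$$
This map is smooth in $(k,v,v')$, with derivatives bounded on bounded sets. It fixes $p_k=(V_k,V_k)$.

The operator $DS_k(V_k)$ is compact. It is symmetric and nonnegative in $L^2(\nu)$, and it has a strictly positive Markov kernel. Its spectrum modulo constants therefore lies in $[0,1)$. In particular, $p_k$ is continuous in $k$.

Every spectral value $\omega$ of $\Lambda_k=D\mathcal M_k(p_k)$ solves $\omega^2=q(2\omega-1)$ for some spectral value $q$ of $DS_k(V_k)^L$. Thus $|\omega|=\sqrt q<1$. By compactness of the interval, there is one integer $N$ with $\|\Lambda_k^N\|\le1/4$ for all $k$ in it.

For every sufficiently small $r$, the map $\mathcal M_k^N$ sends the ball $B(p_k,r)$ into $B(p_k,r/2)$. For $h$ small enough, depending on $r$, it follows that
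$$
\mathcal M_{k+Nh}\circ\cdots\circ\mathcal M_{k+h}
\quad\text{sends }B(p_k,r)\text{ into }B(p_{k+Nh},r).
$$
The intermediate iterates stay within $Cr$ of the path.

The map $S_0$ is constant modulo constants, so $(v_2,v_1)\to p_0$ as $h\to0$. Since $r$ is arbitrary, $v_t-V_{k_t}\to0$ in $C(\mathbb T)/\mathbb R$, uniformly over $2\le t\le t_0:=\lceil K/h\rceil$. Apply the smoothing property of $S_k$ over the last $2m+2$ steps. This shows that $v_{t_0}$ and $v_{t_0-1}$ tend to $V_K$ in $H^m$.

Now use Lemma B.2 with $\alpha=-5/2$. By (14),
$$
\limsup_{h\to0}M\le2K^{5/2}\|V_K-\Psi^0(K)\|_m+CK^{-1/2}\le CK^{-1/2}.
$$
The constants of that lemma are uniform for large $\beta$. Choosing $K$ large and then $h$ small proves part 1.

**Part 2.** Take data for which IPOT locks on, and choose $\alpha$ strictly between $\max\{\gamma,-5/2\}$ and $1/4$. By (20) and (23), $M\to0$ as $t_0\to\infty$. Fix a large $t_0$. The iterates up to $t_0$ and the coefficients of $\Psi^h$ depend continuously on the data. The second term of $M$ is locally uniformly $O(k_{t_0}^{-1/2})$. So (21) also holds for nearby data. For $(1,1,0)$, all potentials are zero.

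**Part 3.** Choose $\alpha\in(\kappa,1/4)$ and let
$$
\mathcal N=\{(v_{t_0},v_{t_0-1}):\ k_{t_0}^{-\alpha}\mathcal E_{t_0}<\eta/2\}. \tag{24}
$$
For large $t_0$, every state in $\mathcal N$ satisfies (21). By (22), the exact state has $\mathcal E_{t_0}=O(t_0^{-2})$, so it belongs to $\mathcal N$. ∎

### C.3 Corollary 4.3

Let $v_t^-=S_{k_t}^{L-1}(2v_{t-1}-v_{t-2})$ be the input of the last sweep, and put $q_t=v_t^--V_{k_t}$. We decrease $\delta$ when needed.

By (14), the second difference of $V_{k_t}$ is $O(t^{-3})$. Also, $g_t-g_{t-1}=O(t^{\kappa-1/2})$ in every smooth norm. Theorem 4.2 and Lemma A.2, applied at $v=V_{k_t}$, therefore give
$$
q_t=g_t+O(t^{\kappa-\delta})\quad\text{in }H^m.
$$
Apply Lemma A.2 once more, now using its $H^{m-3}$ bound. We obtain, uniformly on $\mathbb T$,
$$
v_t-v_t^-=-\epsilon_tAg_t+O(\epsilon_tt^{\kappa-\delta}). \tag{25}
$$
At first this holds modulo a constant. That constant is absorbed in the remainder, because $\int e^{v_t^--v_t}d\nu=1$ and $\int Ag_t\,d\nu=0$.

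The definition of a sweep gives
$$
\frac{d\Gamma_t}{d\pi_{k_t}}(x,y)=e^{(v_t-v_t^-)(y)}\,\frac{e^{q_t(y)}}{\mathbb E_{\pi_{k_t}}[e^{q_t(Y)}\mid X=x]}. \tag{26}
$$
Under $\pi_{k_t}$, given $X=x$, write $Y=T(x)+\sqrt{\epsilon_t}Z$. By (7) and step 4 of Lemma A.2, the density of $Z$ has a uniform Gaussian bound. It differs from $N(0,\Sigma(T(x)))$ by $O(\sqrt{\epsilon_t})$ in $L^1$, also with any fixed exponential weight.

Since $\sqrt{\epsilon_t}\|q_t\|_m=O(t^{\kappa-1/2})$ tends to zero, expansion of (26) gives
$$
\frac{d\Gamma_t}{d\pi_{k_t}}-1=\sqrt{\epsilon_t}\,Z\cdot\nabla g_t(T(x))+O\big(\sqrt{\epsilon_t}\,t^{\kappa-\delta}e^{C|Z|}\big).
$$
Integrating its absolute value proves the formula for the plan.

For the marginal, average (26) over $Y$. Its second factor defines a probability measure with the same type of Gaussian bound around $T(x)$. By (25),
$$
\frac{\mu_t(x)}{\mu(x)}-1=-\epsilon_t(Ag_t)(T(x))+O(\epsilon_tt^{\kappa-\delta}).
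$$
Since $T$ pushes $\mu$ to $\nu$, the result follows. ∎

### C.4 Theorem 4.4

Suppose that $a\le9/2$, so $\gamma\ge-2$. Choose $\alpha\in(\gamma,1/4)$ close enough to $\gamma$ that $\alpha-\delta<\gamma$, where $\delta=\delta(\alpha)$. Under (21), Lemma B.2 and summation of (18) give, for the first mode,
$$
|\zeta_\infty^1-\zeta_t^1|\le CMt^{\alpha-\gamma-\delta}\qquad(t\ge t_0). \tag{27}
$$
We use two consequences.

- **Nonvanishing.** Fix $C'$. If $t_0$ is large enough and $0<Mt_0^{\alpha-\gamma}\le C'|\zeta_{t_0}^1|$, then $\zeta_\infty^1\ne0$.
- **Analyticity.** The pair $(\operatorname{Re}\zeta_t^1,\operatorname{Im}\zeta_t^1)$ is a real linear function of $(x_t^1,x_{t-1}^1)$. It extends holomorphically to complex initial states satisfying (21) strictly. By the complex version of Lemma B.2, these extensions converge uniformly, as in (27). Thus $\zeta_\infty^1$ is real analytic in the state.

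On a convex open set of such states, one nonzero value of $\zeta_\infty^1$ therefore implies that it is nonzero on an open dense subset.

If $w_{t_0}$ and $w_{t_0-1}$ are multiples of $\varphi_1$, then
$$
\mathcal E_{t_0}\le Ct_0^\gamma|\zeta_{t_0}^1|, \tag{28}
$$
because $\cot\theta_{t_0}^1$ is comparable to $\sqrt{t_0}$.

**Part 1.** Use the convex set (24). Take $w_{t_0}=w_{t_0-1}$ proportional to $\varphi_1$, with $k_{t_0}^{-\alpha}\mathcal E_{t_0}=\eta/4$. For large $t_0$ we have $M\le\eta/2$. So (28) gives the nonvanishing condition.

**Part 2.** At the uniform pair, $A=-\Delta$, $\lambda=4\pi^2$, and $\Psi^h=\rho^h=0$. If $4\pi^2\beta L>9/2$, then $a>9/2$ on a neighborhood and there is nothing to prove. Otherwise, choose $\alpha$ as above, valid on a neighborhood of the uniform pair, and fix a large $t_0$.

The quantity $M$ tends to zero as $(\mu,\nu,v_0)\to(1,1,0)$. For its second term, this follows from continuity at each $t$ and the uniform bound $k_t^3\|\rho^h(k_t)\|_*\le Ck_t^{-1/2}$. We can therefore choose $\mathcal U$ and $\mathcal B$ so that $M<\eta$ on $\mathcal U\times\mathcal B$, also for complex $v_0$ in the corresponding ball. Then $\zeta_\infty^1$ is analytic in $v_0\in\mathcal B$. It remains to show that it is not identically zero after shrinking $\mathcal U$.

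Suppose otherwise, for a sequence of pairs tending to the uniform pair. By the min–max principle and elliptic regularity, a subsequence of their first eigenfunctions converges smoothly to an eigenfunction $\varphi$ of $-\Delta$ with eigenvalue $4\pi^2$.

For the uniform pair and $v_0=r\varphi$, we have $v_t=ry_t\varphi+O(r^2)$ for $t\le t_0$, where
$$
y_t=\sigma_t^{2L}(2y_{t-1}-y_{t-2}),\qquad y_0=y_{-1}=1,\qquad
\sigma_t=\frac{\int_{-1/2}^{1/2}e^{-k_tq^2/2}\cos(2\pi q)\,dq}{\int_{-1/2}^{1/2}e^{-k_tq^2/2}\,dq}.
$$
The Gaussian weight is even and strictly decreasing on $[0,1/2]$, so $\sigma_t>0$. The recursion is therefore invertible, and $(y_{t_0},y_{t_0-1})\ne0$.

By (28), the nonvanishing condition holds strictly for a small $r\ne0$ with $r\varphi\in\mathcal B$, with $C'$ independent of $t_0$ and $\varphi$. By continuity, it holds for all late pairs of the subsequence with the same $v_0$. This is a contradiction.

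**Part 3.** If $\mu=\nu$, then $\psi_0=0$. Symmetry gives $U_k(V_k)=V_k$ modulo constants. Expanding this identity yields
$$
2V_k+\log\nu+\frac\epsilon2\,\frac{\Delta(\nu e^{V_k})}{\nu e^{V_k}}=\text{constant}+O(\epsilon^2).
$$
Hence
$$
\psi_1=-\tfrac12\log\nu,\qquad \psi_2=-\frac{\Delta\sqrt\nu}{4\sqrt\nu}.
$$
If $\psi_2$ is constant, then $\sqrt\nu$ is a positive eigenfunction of the Laplacian, so $\nu$ is uniform. Openness follows from the continuous dependence of $\psi_2$ on the densities. ∎
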